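\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem*{Problem}{Problem formulation}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mean}{\mathbf{m}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

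\begin{document}

\title{Simultaneous Stabilization of Quaternionic Plants via Pole Pushing and Ramification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many quaternionic plants one output-feedback controller can stabilize. The plants are minimal and strictly proper, with $m$ inputs and $p$ outputs. The controller is quaternionic and proper, and its order is unrestricted. We prove that any three plants have a common controller that puts all closed-loop poles in any prescribed nonempty open region symmetric about the real axis. This is false over the real and complex numbers. The same conclusion holds for four plants whose values at one real point are distinct and not concyclic, and for $2(m+p)$ generic plants. Conversely, some four plants have no common stabilizer, and neither has any member of an open set of $(4mp+1)$-tuples, for every sufficiently large order divisible by $p$. For scalar plants of large order, the generic limit is therefore exactly four.
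\end{abstract}

\section{Introduction}
The poles of a system over the quaternions $\HH$ are \emph{similarity classes} of right eigenvalues, and their real parts decide stability \cite{PereiraVettori,Rodman}. Sebek showed that pole placement survives noncommutativity, both for single-input state feedback \cite{SebekAck} and for scalar output feedback \cite{SebekPoly}. These results recover over $\HH$ what feedback achieves over $\RR$, and \cite{SebekAck} names robustness and output feedback among the next tasks. We ask whether quaternionic feedback also has the same \emph{limits} as real feedback. We do so for the basic problem that joins these two tasks: one controller must stabilize several plants.

Over $\RR$ the limits are severe. Two plants must satisfy a parity interlacing condition \cite{VV,Youla}. For three plants, real-axis conditions do not suffice \cite{BGMR}, and there is no finite rational test \cite{BG}. For generic real plants with $m$ inputs and $p$ outputs, Ghosh and Byrnes \cite{GB} stabilize $r\le\max(m,p)$ plants. Ghosh and Wang \cite{GW} assign the poles of $r<m+p$ generic plants of comparable orders. These results do not transfer to $\HH$: the real representation of a quaternionic plant is not generic, and the controller must be quaternionic as well.

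The main contribution is to show that the limits over $\HH$ are different, and to locate them. For minimal strictly proper plants and proper controllers of unrestricted order, we prove the following.
\begin{enumerate}
\item \emph{Any three} plants have a common stabilizer. All closed-loop poles can even be put arbitrarily close to one prescribed class (Theorem~\ref{ThThree}). The number three is optimal for every $m$ and $p$ (Example~\ref{ExFour}).
\item The same holds for four plants whose values at one real point are distinct and not concyclic (Theorem~\ref{ThThree}), and for $2(m+p)$ generic plants of any positive orders (Theorem~\ref{ThGeneric}).
\item For every large order divisible by $p$, there is an open set of $(4mp+1)$-tuples with no common stabilizer (Theorem~\ref{ThUpper}).
\end{enumerate}
The generic bounds $2(m+p)$ and $4mp$ coincide for scalar plants. For multivariable plants a gap remains.

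The positive results move unwanted poles along arcs, one plant at a time. They combine Runge's pole pushing with nonlinear gluing of the kind used in Oka theory \cite{Forstneric}. The upper bound comes from a branched covering. Its closest relatives are the quaternionic Picard theorems of Bisi and Winkelmann \cite{BW} and of Ren and Zhao \cite{RZ}, the latter of which also uses a discriminant. They concern entire functions that omit constant values. Here the omitted values move, the domain is a disc, and the conclusion must survive perturbation. We adapt the ramification argument of \cite{NWY} and the common-divisor method of \cite{CZ,LW,GSW} to that setting. For related theorems on sequences of discs, see \cite{Yamanoi}.

Sections~II and~III fix the notation and the problem. Sections~IV and~V prove the positive results. Section~VI develops estimates for zero-free functions, Section~VII proves the upper bound, and Section~VIII concludes.

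\section{Quaternionic Matrices and Systems}
\paragraph*{Complex representation}
We identify $a+b\mathbf j$, $a,b\in\CC$, with $\left[\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right]$, and do so entrywise for matrices. Determinants, transposes, and ranks refer to this representation. A nonzero quaternionic matrix thus has rank at least two. The eigenvalues of the representation are the complex points of the right-eigenvalue classes \cite{Rodman}.

Let $\Theta$ be block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For a matrix function put
\[
M^\sigma(s)=\Theta\,\overline{M(\bar s)}\,\Theta^{-1}.
\]
We call $M$ \emph{quaternionic} if $M^\sigma=M$. For a polynomial, this says that the coefficients are quaternionic. We write $\DD_\rho=\{s\in\CC:|s|<\rho\}$.

\paragraph*{Plants and controllers}
A \emph{plant} is a controllable and observable system
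\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
with $x\in\HH^n$, $u\in\HH^m$, $y\in\HH^p$, and transfer matrix $G=C(sI-A)^{-1}B$. The order $n=0$ is allowed. A \emph{controller} is a finite-dimensional quaternionic system with proper transfer matrix $K$, connected by $u=-Ky$. The \emph{closed-loop poles} are the zeros of
\begin{equation}\label{EqChar}
\det(sI-A)\det(sI-A_K)\det(I+GK),
\end{equation}
where $A_K$ is the state matrix of the controller. They represent the closed-loop right spectrum.

Every proper rational quaternionic matrix has a real common denominator, hence a block companion realization over $\HH$. Its reachable and unobservable subspaces are quaternionic. So it also has a quaternionic realization that is minimal over $\CC$.

\paragraph*{Genericity}
A property of tuples of plants of fixed positive orders is \emph{generic} if it holds outside a proper real algebraic subset of the coefficient space.

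\section{Control Problem: One Controller for Several Plants}
A \emph{region} is a nonempty open set $\Omega\subset\CC$ that is invariant under conjugation. It need not be connected.

\begin{Problem}[\emph{Simultaneous pole placement over $\HH$}]
Given plants $G_1,\dots,G_r$ and a region $\Omega$, find one controller for which the poles of all $r$ closed loops lie in $\Omega$.
\end{Problem}

A solution for the open left half-plane is a \emph{common stabilizer}. We call the family \emph{jointly assignable} if there is a solution for every region. This includes stabilization with any prescribed decay rate, and stabilization in discrete time.

Let $n_j$ be the order of $G_j$. Take complex left coprime polynomial fractions $G_j=D_j^{-1}N_j$ with $\det D_j=\det(sI-A_j)$ \cite{Kailath}. Then $L_j=[D_j\ \ N_j]$ has full row rank at every $s\in\CC$. For $F=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]\in\CC^{2(p+m)\times2p}$ define
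\begin{align*}
\varphi_j(s,F)&=\det(L_j(s)F)\\
&=\det(sI-A_j)\det(X+G_j(s)Y).
\end{align*}
To prove joint assignability, we may shrink $\Omega$ to a disc in the upper half-plane, centered at $\omega$, together with its mirror image. Put
\[
\chi(s)=(s-\omega)(s-\bar\omega),\qquad \psi_j=\varphi_j/\chi^{n_j},
\]
and let $\cK$ be the complement of $\Omega$ in the Riemann sphere. Each $\psi_j$ is holomorphic for $s\ne\omega,\bar\omega$, and $\psi_j(\infty,F)=\det X$.

\begin{Lem}[\emph{Zero-free determinants}]\label{LemFraction}
\leavevmode
\begin{enumerate}
\item If a common stabilizer exists, there is a complex polynomial matrix $F$ such that no $\varphi_j(s,F(s))$ vanishes in the right half-plane.
\item Let $F$ be quaternionic and holomorphic near $\cK$. If no $\psi_j(s,F(s))$ vanishes on $\cK$, then the problem is solvable for $\Omega$.
\end{enumerate}
\end{Lem}
\begin{proof}
For 1), take a complex right coprime fraction $K=YX^{-1}$. Then $\det X$ divides $\det(sI-A_K)$, so $\varphi_j$ divides \eqref{EqChar}.

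For 2), approximate $F$ on $\cK$ by a rational matrix and average the latter with its $\sigma$-image. So we may assume that $F$ is rational. Since $\det X(\infty)\ne0$, the quaternionic matrix $K=YX^{-1}$ is proper. Realize it minimally, and let $F_0$ be a complex right coprime polynomial fraction of it. The closed-loop poles are the zeros of $\det(L_jF_0)$. Write $F=F_0R$. As $F_0$ has a polynomial left inverse, $R$ has no finite pole in $\cK$. Hence $\det(L_jF_0)$ has no zero outside $\Omega$.
\end{proof}

\section{Simultaneous Pole Placement via Pole Pushing}
A determinant is affine along a rank-one direction. For complex vectors $v,w$,
\begin{align*}
\varphi_j(s,F+tvw^\T)&=\varphi_j(s,F)+tb_j,\\
b_j&=w^\T\adj(L_jF)L_jv .
\end{align*}
We look for directions that change exactly one determinant.

\begin{Def}[\emph{Decouplable family}]
A point $(s,F)$ is \emph{$i$-regular} if the equations $b_j=\delta_{ij}$, $j=1,\dots,r$, have a solution $(v,w)$ at which their Jacobian with respect to $(v,w)$ has rank $r$. The family is \emph{decouplable} if, for each $i$, some point is $i$-regular.
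\end{Def}

\begin{The}[\emph{Pole pushing}]\label{ThPush}
Every decouplable family of plants is jointly assignable.
\end{The}

We first choose a controller whose poles can be moved.

\begin{Lem}[\emph{Starting controller}]\label{LemStart}
For a decouplable family there is a rational quaternionic $F$, with poles only at $\omega,\bar\omega$, such that
\[
\Psi(s)=\prod_{j=1}^r\psi_j(s,F(s))
\]
has no zero on $\RR\cup\{\infty\}$. Moreover, each zero $a\in\cK$ of $\Psi$ belongs to exactly one factor $\psi_i$, and $(a,F(a))$ is $i$-regular.
\end{Lem}
\begin{proof}
A unimodular change of $F$ turns $\varphi_i$ into $\det X$. So $\varphi_i$ is irreducible; let $H_i$ be its zero set in $(s,F)$-space. The $H_i$ are distinct, because $b_j=\delta_{ij}$ excludes proportional $\varphi_i$ and $\varphi_j$.

The $i$-regular points form a Zariski open set, being the image of a smooth morphism. This set meets $H_i$. Indeed, replacing $M$ by $M+txw^\T$ changes neither $\adj(M)x$ nor $w^\T\adj(M)$. So the $b_j$ and their Jacobian at $(v,w)$ are constant along the line $F+tvw^\T$, and this line meets $H_i$ when $b_i=1$. Consequently, the points of some $H_i$ that are not $i$-regular, or that lie on another $H_j$, form an algebraic set $\Sigma$ of complex codimension at least two.

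Take $F=(F_0+sF_1+s^2F_2)/\chi$ with constant quaternionic $F_l$. For nonreal $s\neq\omega,\bar\omega$, the real-linear map $(F_0,F_1,F_2)\mapsto F(s)$ is onto the complex matrices. So $(s,F(s))\in\Sigma$ is a condition of real codimension at least four, while $s$ has two real parameters. A generic $F$ avoids it.

For real $s$, the kernel of $L_j(s)$ is a quaternionic subspace. This is clear away from the poles of $G_j$, and follows at the poles by continuity. Thus $\varphi_j(s,F(s))=0$ says that a square quaternionic matrix, depending linearly and surjectively on the $F_l$, is singular. This has real codimension four, so a generic $F$ avoids it for all real $s$. Generically $\det X(\infty)\ne0$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThPush}]
Take $F$ and $\Psi$ from Lemma~\ref{LemStart}; $\Psi$ is a real rational function. Let $a_l$ be its zeros in the upper half of $\cK$, with multiplicities $\nu_l$. Let $i=i(l)$ be the index of the factor that vanishes at $a_l$.

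\noindent\emph{Step 1: Directions along arcs.}
At $(a_l,F(a_l))$, freeze all but $r$ coordinates of $(v,w)$ so that the system $b_j=\delta_{ij}$ has an invertible Jacobian. Along $(s,F(s))$ its solution is an algebraic function of $s$. Outside a finite set, all branches are holomorphic and have an invertible Jacobian.

Join the $a_l$ to points $a_l'\in\Omega$ by disjoint simple polygonal arcs in the upper half-plane. Apart from their initial points, the arcs are to avoid these finite sets, $\omega$, and the zeros of $\Psi$. Enclose them in thin Jordan domains $O_l$ with disjoint closures, and put $O=\bigcup O_l$. The implicit function theorem gives $\delta>0$ and a bounded holomorphic matrix $Z(s,W)$ on $O\times\{|W|<\delta\}$ with
\begin{equation}\label{EqLine}
\psi_j(s,F+\Psi W+tZ)=\psi_j(s,F+\Psi W)+t\delta_{ij}
\end{equation}
for $s\in O_l$ and \emph{all} $t\in\CC$. Since $\psi_j(s,F)$ is a factor of $\Psi$, we may decrease $\delta$ so that
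\begin{equation}\label{EqUnit}
\psi_j(s,F+\Psi W)=\psi_j(s,F)\,\kappa_j(s,W)
\end{equation}
on $\cK\cup O$, with $\kappa_j$ holomorphic and $|\kappa_j-1|\le\frac12$.

\noindent\emph{Step 2: Moving one zero.}
Fix Jordan domains $O_l'\Subset O_l$ that contain the arcs. The logarithm of $(s-a_l')/(s-a_l)$ has a holomorphic branch on the sphere minus the $l$th arc. Given $\varepsilon>0$, Runge's theorem yields a polynomial $g_l$ in $1/(s-a_l')$ such that
\[
\xi_l(s)=\Bigl(\frac{s-a_l'}{s-a_l}\Bigr)^{\nu_l}e^{-g_l(s)}
\]
satisfies $|\xi_l-1|\le\varepsilon$ outside $O_l'$. For a holomorphic matrix $W$ on $O$ with $\|W\|_\infty\le\delta/2$, define on $O_l$
\[
E_W=(\xi_l-1)\,\frac{\psi_i(s,F+\Psi W)}{\Psi}\,Z(s,W).
\]
By \eqref{EqUnit}, the factor that multiplies $\xi_l-1$ is bounded and holomorphic in $(s,W)$. It does not depend on $\varepsilon$. Hence on the collars $O_l\setminus O_l'$ both $E_W$ and its Lipschitz constant in $W$ are at most $C\varepsilon$.

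\noindent\emph{Step 3: Quaternionic gluing.}
Let $P_W$ be the sum of the principal parts of $E_W$ at its isolated singularities $a_l,a_l'$. It is holomorphic on the rest of the sphere. Cauchy's formula on fixed contours in the collars gives $|P_W|\le C\varepsilon$ outside a fixed compact subset of $O$. The function $E_W-P_W$ is holomorphic on $O$, and the maximum principle bounds it by $C\varepsilon$. The same bounds hold for the Lipschitz constants. For small $\varepsilon$, the map
\[
W\longmapsto P_W+P_W^\sigma-E_W
\]
is therefore a contraction of the ball $\|W\|_\infty\le\delta/2$. Let $W$ be its fixed point, and define the quaternionic matrix
\[
\widetilde F=F+\Psi\,(P_W+P_W^\sigma).
\]

\noindent\emph{Step 4: Verification.}
On $O_l$ we have
\[
\widetilde F=F+\Psi W+(\xi_l-1)\psi_i(s,F+\Psi W)Z(s,W).
\]
This is holomorphic at $a_l$, since the zero of $\psi_i$ cancels the pole of $\xi_l$. By \eqref{EqLine} and \eqref{EqUnit}, $\psi_j(s,\widetilde F)$ equals $\psi_j(s,F)\kappa_j$ for $j\ne i$, and equals $\xi_l\psi_i(s,F)\kappa_i$ for $j=i$. None of these vanishes on $O_l\setminus\{a_l'\}$. The mirror image of $O$ is covered by symmetry. On the rest of $\cK$ we have $|P_W+P_W^\sigma|<\delta$ and $\Psi\ne0$, so \eqref{EqUnit} excludes zeros. Lemma~\ref{LemFraction} now applies to $\widetilde F$.
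\end{proof}

\section{Three Plants, Four Plants, and Generic Families}
\begin{Def}[\emph{Concyclic matrices}]
Four matrices in $\HH^{p\times m}$ are \emph{concyclic} if they have the form $G_0+aq_jb$, where $a\in\HH^p$, $b\in\HH^{1\times m}$, and $q_1,\dots,q_4$ lie on one circle or line in $\HH\cong\RR^4$.
\end{Def}

\begin{The}[\emph{Three and four plants}]\label{ThThree}
For all $m$ and $p$:
\begin{enumerate}
\item Any three plants are jointly assignable.
\item Four plants are jointly assignable if their values at some real $s_0$, not a pole, are pairwise distinct and not concyclic.
\end{enumerate}
\end{The}

Fix a real $s_0$ that is not a pole, and write $G_j$ for $G_j(s_0)$. A constant feedback $K$ changes $G$ into $G^K=(I+GK)^{-1}G$. At $F=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$, with $v=Fv_1+\left[\begin{smallmatrix}0\\v_2\end{smallmatrix}\right]$, we have
\begin{equation}\label{EqB}
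b_j/\varphi_j=w^\T v_1+w^\T G_j^Kv_2 .
\end{equation}
Put $\beta_j=w^\T(G_j^K-G_1^K)v_2$. The point $(s_0,F)$ is $r$-regular if, at some $(v_2,w)$,
\begin{equation}\label{EqCrit}
\begin{gathered}
\beta_2=\dots=\beta_{r-1}=0\ne\beta_r,\\
d\beta_2\wedge\dots\wedge d\beta_{r-1}\ne0.
\end{gathered}
\end{equation}
Indeed, choose $v_1$ so that $b_1=0$, and rescale $w$. The differential $d\beta_r$ is independent of the other $d\beta_j$, since it alone is nonzero in the direction that scales $w$. Finally, $db_1$ involves $dv_1$ and the $d\beta_j$ do not. Other indices are handled by relabeling.

\begin{Lem}[\emph{Affine independence suffices}]\label{LemAffine}
Let $r\in\{3,4\}$. If $G_1^K,\dots,G_r^K$ are affinely independent over $\RR$ for some quaternionic $K$, then the family is decouplable.
\end{Lem}
\begin{proof}
The quaternionic matrices are a real form of the complex ones, so $\beta_2,\dots,\beta_r$ are linearly independent over $\CC$. The bilinear form $\beta_2$ has rank at least two, so it is an irreducible polynomial. For $r=3$, a general point of $\{\beta_2=0\}$ satisfies \eqref{EqCrit}.

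For $r=4$, the set $\Sigma=\{\beta_2=\beta_3=0\}$ has pure codimension two. The two differentials are dependent only where $Mv_2=0$ and $w^\T M=0$ for some nonzero $M$ in the pencil of $\beta_2,\beta_3$. If every such $M$ has rank at least two, these points have codimension at least three. Suppose instead that $M=xy^\T$ belongs to the pencil. So does $M^\sigma=(\Theta\bar x)(\Theta\bar y)^\T$, and $\Theta\bar x,\Theta\bar y$ are independent of $x,y$, respectively. In suitable coordinates the pencil is then spanned by $x_1y_1$ and $x_2y_2$, and the bad points of $\Sigma$ again have codimension three.

A generically reduced complete intersection is reduced. If $\beta_4$ vanished on $\Sigma$, it would therefore lie in the ideal $(\beta_2,\beta_3)$, and by degree in their span. So a general point of some component of $\Sigma$ satisfies \eqref{EqCrit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThThree}]
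In 1) we may assume that the plants, and their values at $s_0$, are distinct. By Theorem~\ref{ThPush} and Lemma~\ref{LemAffine}, it suffices in both parts to find $K$ that makes the $G_j^K$ affinely independent. Suppose that there is none.

\noindent\emph{Step 1: A first-order condition.}
Assume that the differences $E_j=G_j-G_r$ span a real space $\Pi$ of dimension $r-2$. Up to scale there is one relation $\sum c_jG_j=0$ with $\sum c_j=0$, and it varies smoothly with small $K$. Differentiating it, with $G^K=G-GKG+O(|K|^2)$, gives
\begin{equation}\label{EqFirst}
\sum_jc_jE_jKE_j=\sum_jc_jG_jKG_j\in\Pi\quad\text{for all }K.
\end{equation}

\noindent\emph{Step 2: Three plants.}
Here $E_j=t_jE$ with distinct real $t_j$, so $\sum c_jt_j^2\ne0$. Then \eqref{EqFirst} says that $EKE\in\RR E$ for all $K$. But the matrices $EKE$ fill a real space of dimension at least four. This proves 1).

\noindent\emph{Step 3: Four plants.}
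We have $(G^K)^{K'}=G^{K+K'}$ and
\[
(G_0+aqb)^K=G_0^K+a'(1+q\,bKa')^{-1}q\,b',
\]
where $a'=(I+G_0K)^{-1}a$ and $b'=b(I+KG_0)^{-1}$. We may take $G_0$ to be one of the four matrices. M\"obius maps preserve circles and lines, so feedback preserves concyclicity. By Step~2, a small preliminary feedback ensures that no three $G_j$ are collinear.

Now $E_3=\alpha E_1+\beta E_2$ with $\alpha\beta(1-\alpha-\beta)\ne0$. This number is the determinant of the symmetric tensor $\alpha E_1\otimes E_1+\beta E_2\otimes E_2-E_3\otimes E_3$. So $\Pi\otimes\CC$ has a basis $M_1,M_2$ in which \eqref{EqFirst} reads
\[
M_1KM_2+M_2KM_1\in\Pi\otimes\CC\quad\text{for all complex }K.
\]
Since $\rank E_1\ge2$ and $E_2$ is not a multiple of $E_1$, there is $x$ with $E_1x,E_2x$ independent. Taking $K=xy^\T$ and varying $y$ gives $\rank[E_1\ \ E_2]\le2$. The transposed argument gives the same for the rows. Hence $E_j=aq_jb$ with $q_j\in\HH$, and we may normalize $q_1=1$.

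All $q_j$ lie in the plane $\RR+\RR q_2$. Choose $K$ so that $\kappa=bKa$ is nonzero and orthogonal to this plane. Then $q_j\kappa q_j=|q_j|^2\kappa$, and \eqref{EqFirst} forces $\sum c_j|q_j|^2=0$. Together with $\sum c_j=0$ and $\sum c_jq_j=0$, this puts the $q_j$ on a circle, contrary to the hypothesis.
\end{proof}

\begin{The}[\emph{Generic families}]\label{ThGeneric}
If $r\le2(m+p)$, the generic $r$-tuple of plants of any given positive orders is jointly assignable.
\end{The}
\begin{proof}
It suffices to treat $r=2(m+p)$. Take $s_0=0$ and $K=0$. By \eqref{EqB}, $i$-regularity is a Zariski open condition on the values $G_j\in\CC^{2p\times2m}$. Let $G_1=e_1e_1^\T$ and $G_r=0$. Let the other $r-2$ values be
\[
(e_1+e_a)e_1^\T\ \ (2\le a\le2p),\quad e_1(e_1+e_b)^\T\ \ (2\le b\le2m).
\]
Then \eqref{EqCrit} holds at $v_2=e_1$, $w=e_1$. These values have rank at most one, so complex triples of order $2n_j$ attain them. For each $i$, the condition thus holds on a nonempty Zariski open set of complex triples. Quaternionic triples are Zariski dense among these. So the generic family is decouplable, and Theorem~\ref{ThPush} applies.
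\end{proof}

\section{Zero-Free Functions on Growing Discs}\label{SecTools}
To exclude controllers of all orders, we need estimates for zero-free functions with no prior bound on their growth. We work with sequences modulo very small errors, in the manner of Colombeau algebras \cite{Colombeau}.

\paragraph*{Moderate and negligible sequences}
Fix a nonprincipal ultrafilter on the positive integers; ``almost all $k$'' refers to it. A \emph{sequence} $f=(f_k)$ consists of holomorphic functions on the discs $\DD_k$. A tuple $U=(U_1,\dots,U_n)$ of zero-free sequences is \emph{normalized} if $U_1=1$ and all $|U_j(0)|\le1$. With $\mean_\rho$ the mean over $|s|=\rho$, put
\[
T_k(\rho)=\sum_j\mean_\rho\Bigl|\log\Bigl|\frac{U_{j,k}}{U_{j,k}(0)}\Bigr|\Bigr|,\quad h_k(\rho)=\rho+T_k(\rho).
\]
For $\rho'\ge2\rho$, Poisson's formula gives
\[
\sum_j\sup_{\DD_\rho}\Bigl|\log\Bigl|\frac{U_{j,k}}{U_{j,k}(0)}\Bigr|\Bigr|\le\frac{4\rho}{\rho'}T_k(\rho').
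\]
In particular,
\begin{equation}\label{EqGrow}
T_k(\rho)\le\frac{4\rho}{\rho'}T_k(\rho'),\qquad h_k(\rho)\le\frac{4\rho}{\rho'}h_k(\rho').
\end{equation}
Call $f$ \emph{moderate} if for every $\rho$ there is $R$ with $\sup_{\DD_\rho}|f_k|\le e^{h_k(R)}$ for almost all $k$. Call it \emph{negligible} if, for all $\rho$ and $R$, $\sup_{\DD_\rho}|f_k|\le e^{-h_k(R)}$ for almost all $k$. By \eqref{EqGrow} and Cauchy's estimates, moderate sequences modulo negligible ones form a differential ring $\cO$.

Each $U_j$ is moderate. It is negligible if $U_j(0)$ is, and is invertible in $\cO$ otherwise. A negligible sequence tends to zero locally uniformly along the ultrafilter. It remains negligible for any tuple whose growth function is at most a constant times $h_k$, in particular for a subtuple.

We call $U$ \emph{flat} if $T_k(\rho)\to0$ along the ultrafilter for every $\rho$. Then the $U_j$ tend to constants locally uniformly. If $U$ is not flat, \eqref{EqGrow} gives $c>0$ such that $T_k(\rho)\ge c\,h_k(\rho)$ for almost all $k$ and all large $\rho<k$.

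\paragraph*{Minimum modulus}
We use Cartan's estimate \cite[Ch.~I, Th.~11]{Levin}. Let $f$ be holomorphic on $|s|\le2eR$, with $f(0)=1$ and $|f|\le M$, and let $0<\eta<1$. Then $\log|f|\ge-C(\eta)\log M$ on $\DD_R$, outside discs whose radii sum to at most $4\eta R$.

Let $f$ be moderate and not negligible, and center the estimate at points that witness this. We obtain, for every $N$, a number $R$ such that for almost all $k$
\begin{equation}\label{EqMin}
\min_{|s|=\rho}|f_k|\ge e^{-h_k(R)}
\end{equation}
for all $\rho\in[0,N]$ outside a set of length at most one.

\begin{Lem}[\emph{The limit field}]\label{LemField}
The ring $\cO$ is an integral domain. The constants of its fraction field $\cM$ are the classes of moderate sequences of constant functions.
\end{Lem}
\begin{proof}
Two nonzero elements satisfy \eqref{EqMin} on a common circle, so their product is nonzero. Now let $(f/g)'=0$. Choose a circle with radius in $[N-2,N]$ on which $g$ satisfies \eqref{EqMin}. Integration along it gives moderate constants $c_k$ for which $f_k-c_kg_k$ is negligible on the circle, and hence inside it. By \eqref{EqMin}, the constants for different $N$ differ negligibly. So $f=cg$ in $\cO$.
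\end{proof}

\paragraph*{Good radii}
Call a set of pairs $(k,\rho)$ \emph{large} if there is $C$ with the following property. For every sufficiently large $N$ and almost all $k$, the set contains $(k,\rho)$ for all $\rho\in[N,2N]$ outside a set of length at most $C$. The large sets form a proper filter. Fix an ultrafilter containing it. From now on $\lim$, $o(\cdot)$, and ``eventually'' refer to this ultrafilter, with $h=h_k(\rho)$ and $\mean=\mean_\rho$.

By \eqref{EqGrow}, $h_k(R)=o(h)$ for fixed $R$. Borel's growth lemma \cite[Lemma~2.4]{Hayman} gives $h_k(\rho+1/h)\le2h$ outside a set of length two, hence eventually. By \eqref{EqMin}, two fractions that represent the same nonzero element of $\cM$ eventually have a ratio of modulus between $\frac12$ and $2$ on $|s|=\rho$. Identities in $\cM$ can therefore be used in pointwise estimates on this circle, at the cost of constant factors.

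Call $f\in\cO$ \emph{tame} if, for some $C$, eventually $\log|f_k|\le h^C$ on $\DD_{\rho+h^{-C}}$. The tame elements form a differential ring. For tame $f\ne0$ put
\[
\mu(f)=\lim\,\mean\log|f|\,/\,h .
\]

\begin{Lem}[\emph{Means and logarithmic derivatives}]\label{LemLog}
For tame $f\ne0$, $\mu(f)\in[0,\infty]$ and $\mean\log^+|f'/f|=o(h)$.
\end{Lem}
\begin{proof}
The mean of $\log|f_k|$ increases with the radius. So \eqref{EqMin} with $N=2$ gives $\mean\log|f|\ge-o(h)$.

Let $\eta=h^{-C}/4$, and recall that $\rho\le h$. By this lower bound, tameness, and Jensen's formula, $f_k$ has at most $h^{C'}$ zeros $a$ in $\DD_{\rho+2\eta}$. Also $\mean_{\rho+2\eta}|\log|f_k||\le h^{C'}$. The differentiated Poisson--Jensen formula gives
\[
|f_k'/f_k|\le h^{C''}+\sum_a|s-a|^{-1}\qquad(|s|=\rho).
\]
The means of $|s-a|^{-1/2}$ are uniformly bounded. Concavity of the logarithm now gives $\mean\log^+|f'/f|=O(\log h)$.
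\end{proof}

\paragraph*{Small elements}
Call a tame $f$ \emph{small} if $\mean\log^+|f|=o(h)$. By Lemma~\ref{LemLog}, the small elements form a differential ring. Every nonzero $a$ in its fraction field $\cS$ satisfies $\mean|\log|a||=o(h)$. The field $\cS$ contains all constants of $\cM$. It also contains every sequence that converges locally uniformly to an entire function of order less than one.

Let $\cB$ be the differential ring generated by $\cS$ and the tame elements. On $\cB\setminus\{0\}$ we have
\[
\mu\ge0,\qquad \mu(fg)=\mu(f)+\mu(g).
\]

\paragraph*{The Laurent ring}
Assume in this paragraph and in Lemma~\ref{LemGcd} that $U$ is not flat and no $U_j$ is negligible. Poisson's formula on the circle of radius $\rho+1/h$ shows that $U_j^{\pm1}$ is tame and $U_j'/U_j$ is small.

For $\alpha\in\ZZ^n$, the monomial $U^\alpha$ lies in $\cS$ exactly when $\mean|\log|U^\alpha||=o(h)$. These $\alpha$ form a saturated sublattice, which is proper because $U$ is not flat. A basis of a complement gives monomials $V_1,\dots,V_e$, $e\ge1$, with
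\begin{equation}\label{EqWeights}
U_j\in\cS\,V^{\gamma_j},\qquad\gamma_1=0,\quad\text{some }\gamma_j\ne0 .
\end{equation}
The $V^\alpha$ are linearly independent over $\cS$. Otherwise, differentiate a shortest relation $1+\sum a_\alpha V^\alpha=0$. Each term must be constant, which puts some $V^\alpha$ with $\alpha\ne0$ in $\cS$. Thus $\cA=\cS[V^{\pm1}]\subset\cB$ is a Laurent polynomial ring.

\begin{Lem}[\emph{Few multiple zeros}]\label{LemGcd}
Let $0\ne Q\in\cA$.
\begin{enumerate}
\item $\mu(Q)=\lim\mean\max_\alpha\log|V^\alpha|\,/\,h$, where $\alpha$ runs over the exponents that occur in $Q$.
\item Let $Q$ be squarefree. If $x\in\cB$ satisfies $x\mid Q$ and $x^{l+1}\mid Q^l$ in $\cB$ for some $l\ge1$, then $\mu(x)=0$.
\end{enumerate}
\end{Lem}
\begin{proof}
In 1), the inequality $\le$ is immediate. Conversely, the terms $f_i$ of $Q$ have a nonzero Wronskian. So the matrix $(f_i^{(j)}/f_i)$ is invertible over $\cS$, and each $f_i$ is an $\cS$-linear combination of $Q$ and its derivatives. Lemma~\ref{LemLog} gives $\mean\log^+|f_i/Q|=o(h)$, which proves $\ge$.

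For 2), note first that $Q$ and $Q'$ are coprime. A common irreducible factor $P$ would divide $P'$. The exponents of $P'$ are among those of $P$, so $P'=aP$ with $a\in\cS$. Two terms of $P$ would then have a constant ratio, which is impossible.

Differentiating $Q^l\in x^{l+1}\cB$ exactly $l$ times, and using $x\mid Q$, shows that $x\mid(Q')^l$. Thus $x$ divides every element of the ideal $\mathfrak a=(Q,(Q')^l)$ of $\cA$. The ring $\cA/\mathfrak a$ is zero or has dimension at most $e-2$. So, in the span of the $V^\alpha$ with $\alpha\in[-N,N]^e$, the elements of $\mathfrak a$ form a subspace of codimension $c_N=O(N^{e-2})$. Let $f_1,\dots,f_M$ be a basis of this subspace, so that $M\sim(2N)^e$. Its Wronskian $W$ is nonzero, and
\[
W=x^M\,\mathrm{Wr}(f_1/x,\dots,f_M/x).
\]
Hence $M\mu(x)\le\mu(W)$.

By the Cauchy--Binet formula, $W$ is an $\cS$-linear combination of products of $M$ distinct monomials from the box. The product of all monomials in the box is $1$. So every exponent of $W$ lies in $[-Nc_N,Nc_N]^e$, and 1) gives $\mu(W)=O(N^{e-1})$. Letting $N\to\infty$ yields $\mu(x)=0$.
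\end{proof}

\begin{Lem}[\emph{A Borel-type lemma}]\label{LemBorel}
Let $U$ be any normalized tuple. Let the sequences $a_1,\dots,a_n$ converge locally uniformly to linearly independent entire functions of order less than one. Then $\sum a_jU_j$ is not negligible.
\end{Lem}
\begin{proof}
Take a counterexample with $n$ minimal. No $U_j$ is negligible, since its term could be dropped. If $U$ is flat, the limit is a nontrivial linear relation among the entire functions. Otherwise, \eqref{EqWeights} and the independence of the $V^\alpha$ show that the terms with $\gamma_j=0$ have a negligible sum. They form a shorter counterexample.
\end{proof}

\begin{Ex}[\emph{Three is optimal}]\label{ExFour}
Put $\zeta=s-R$ with $R>0$, and consider the scalar plants $G_j=N_j/D_j$ given by
\[
G_1=0,\quad G_2=\frac1\zeta,\quad G_3=\frac1{\zeta^2},\quad G_4=\frac{\zeta+1}{\zeta^3}.
\]
Write $[ab]=D_aN_b-N_aD_b$. Then $[12]=[13]=1$, $[14]=\zeta+1$, $[23]=\zeta-\zeta^2$, $[24]=\zeta+\zeta^2-\zeta^3$, and $[34]=\zeta^2$.

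\emph{(a) Four plants.} For fixed $F$, $\varphi_j$ is the value at $(D_j,N_j)$ of one binary quadratic form. Hence
\[
\sum_{j=1}^4(-1)^j\varphi_j\prod_{a<b;\ a,b\ne j}[ab]=0 .
\]
The coefficients have degrees $7,3,4,2$, so they are linearly independent. Suppose that common stabilizers exist for arbitrarily large $R$. By Lemma~\ref{LemFraction}, the relation has zero-free solutions on every disc $|\zeta|<k$. Dividing by the $\varphi_j$ that is largest at $\zeta=0$ contradicts Lemma~\ref{LemBorel}. So for large $R$ there is no common stabilizer. The same argument applies to the $p\times m$ plants $G_je_1e_1^\T$.

\emph{(b) Three plants over $\CC$.} For a scalar complex controller $y/x$, the polynomials $D_jx+N_jy$, $j=1,2,4$, satisfy a linear relation with coefficients $[24]$, $-[14]$, $[12]$. These are independent too. So for large $R$ no real or complex scalar controller stabilizes $G_1,G_2,G_4$. By Theorem~\ref{ThThree}, a quaternionic one does.

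\emph{(c) Leaving the circle.} Replace $G_3$ by $\mathbf iG_3$. The four values at a general real point are then not concyclic, so the family is jointly assignable for every $R$.
\end{Ex}

\section{An Upper Bound via Ramification}
Example~\ref{ExFour} rests on a linear relation among the determinants, which a perturbation destroys. The next obstruction persists.

\begin{The}[\emph{An open set without common stabilizers}]\label{ThUpper}
Let $r=4mp+1$. For every sufficiently large $\nu$, there is a nonempty open set of $r$-tuples of plants of order $p\nu$, none of which has a common stabilizer.
\end{The}

Let $\mathrm{Gr}$ be the Grassmannian of $2p$-planes in $\CC^{2(m+p)}$, and let $\cC$ be its affine cone in Pl\"ucker coordinates. Then $\dim\cC=r$. The cone is normal and Cohen--Macaulay, and the canonical bundle of $\mathrm{Gr}$ is the $-2(m+p)$th power of the hyperplane bundle \cite{BrunsVetter}. The degree of $\mathrm{Gr}$ is at least two.

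Let $\LL$ be the space of $r$-tuples $L=(L_j)$ of complex $2p\times2(m+p)$ matrices. If $z\in\cC$ is the Pl\"ucker vector of $F$, then $\det(L_jF)$ is a linear form $\ell_j(L,z)$ in $z$. Put $\ell=(\ell_1,\dots,\ell_r)$.

The hyperplane sections $\ell_j=0$ of $\mathrm{Gr}$ are translates of a Schubert divisor, which is nonsingular in codimension one. By Kleiman's theorem \cite{Kleiman}, general translates of subvarieties meet in the expected dimension, and transversally at their smooth points. So for general $L$:
\begin{itemize}
\item the $r$ sections have no common point;
\item any $r-1$ of them meet transversally;
\item any smaller number meet properly, and transversally outside a subset of codimension two in their intersection.
\end{itemize}
Let $\LL^\circ$ be the open set where the first property holds. Locally uniformly on $\LL^\circ$ we have $|z|\le C|\ell(L,z)|$.

We first exclude nearly constant determinants.

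\begin{Lem}[\emph{A limiting family}]\label{LemTarget}
There is an entire quaternionic $L_*:\CC\to\LL$ whose entries have order less than one and are algebraically independent over $\CC$, together with $R_0,\varepsilon_0>0$, such that the following holds. No holomorphic $L:\DD_{R_0}\to\LL$ and $z:\DD_{R_0}\to\cC$ satisfy
\[
|L-L_*|<\varepsilon_0,\qquad|\ell(L,z)-c|<\varepsilon_0
\]
on $\DD_{R_0}$ for a constant $c\in\CC^r$ with $\max|c_j|=1$.
\end{Lem}
\begin{proof}
Fix such a $c$. The scheme $\{(L,z):\ell(L,z)=c\}$ is a bundle over $\cC\setminus\{0\}$. Its fiber is a product of reduced irreducible hypersurfaces $\det(L_jF)=c_j$, so it is reduced and irreducible. Over $\LL^\circ$ it is finite and flat of degree $\deg\mathrm{Gr}\ge2$, because $\cC$ is Cohen--Macaulay. Over a smaller Zariski open set it is a connected unramified covering.

By Bertini's irreducibility theorem \cite[Th.~3.3.1]{Lazarsfeld}, the covering stays connected over a general line $s\mapsto L_c(s)$. Take a disc whose interior contains the finitely many omitted points of this line. A connected covering of degree at least two has no section. So $\ell(L_c,z)=c$ has no holomorphic solution on this disc.

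It follows that, for some $\varepsilon_c>0$, no holomorphic $L,z$ on the disc satisfy $|L-L_c|<2\varepsilon_c$ and $|\ell(L,z)-c|<2\varepsilon_c$. Indeed, as $\varepsilon_c\to0$ such $z$ would be uniformly bounded near the boundary, where $L_c\in\LL^\circ$. They would then be bounded throughout, and Montel's theorem would give an exact solution.

Finitely many balls of radius $\varepsilon_c$ cover the set $\max|c_j|=1$. Translate the corresponding discs so that their closures are disjoint and lie in the upper half-plane. Apply Runge's theorem on these discs and their mirror images, and average with the $\sigma$-image. This gives a quaternionic polynomial $L_0$ within $\varepsilon_c/2$ of each translated $L_c$. Finally, put
\[
L_*=L_0+\varepsilon\sum_l\cosh(\alpha_l\sqrt s\,)E_l ,
\]
where the $E_l$ are a real basis of the quaternionic points of $\LL$, and the $\alpha_l>0$ are linearly independent over $\mathbb Q$. The functions $\cosh(\alpha_l\sqrt s\,)$ have order $\frac12$ and are algebraically independent over $\CC(s)$. For small $\varepsilon>0$, the lemma holds with $\varepsilon_0=\min\varepsilon_c$ and any $\DD_{R_0}$ that contains the discs.
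\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThUpper}]
Suppose that the tuples with a common stabilizer are dense for infinitely many $\nu$.

\noindent\emph{Step 1: A sequence of closed loops.}
Consider triples of order $p\nu$ for which the rows of $C,CA,\dots,CA^{\nu-1}$ form a basis. In this basis $A$ is a block companion matrix. It yields $G=D^{-1}N$ with $D$ monic of degree $\nu$, $\deg N<\nu$, and $\det D=\det(sI-A)$. The map to such pairs $(D,N)$ is continuous and onto. So the tuples of pairs that come from plants with a common stabilizer are dense as well.

Given $k$, approximate $L_*$ within $1/k$ on $\DD_k$ by a Taylor polynomial. Choose one of the above $\nu$ larger than its degree. Add $\varepsilon s^\nu[I\ \ 0]$ to each component, with $0<\varepsilon<k^{-\nu-1}$. Dividing by $\varepsilon$ and replacing $s$ by $s-k$ gives a tuple of pairs $(D,N)$. Approximate it by one with a common stabilizer, apply Lemma~\ref{LemFraction}, and undo the shift and the scaling. We obtain sequences $L^{(k)}\to L_*$ and $z^{(k)}:\DD_k\to\cC$ for which all
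\[
u_j=\ell_j(L^{(k)},z^{(k)})
\]
are zero-free on $\DD_k$. Relabel the plants and divide $z^{(k)}$ by a suitable $u_j$. We may then assume that $u_1=1$ and $|u_j(0)|\le1$ for almost all $k$. Choose roots $U_j=u_j^{1/(2p)}$ with $U_1=1$.

\noindent\emph{Step 2: Choice of scale.}
Choose a minimal set of indices $\cI\ni1$ such that all $u_j$, $j\notin\cI$, are negligible for the tuple $(U_i)_{i\in\cI}$. The full set has this property. Apply Section~\ref{SecTools} to this tuple. By minimality no $U_i$, $i\in\cI$, is negligible. If the tuple were flat, $(u_1,\dots,u_r)$ would tend to a constant $c$ with $\max|c_j|=1$, contrary to Lemma~\ref{LemTarget}. So it is not flat. In particular $|\cI|\ge2$, and
\[
\tau=\lim\mean\max_{i\in\cI}\log|u_i|\,/\,h
\]
is finite and positive. Positivity holds because $u_1=1$ and $\mean\log^+|u_i|=\frac12\mean|\log|u_i||+o(h)$.

\noindent\emph{Step 3: The branch divisor.}
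Let $\FF=\CC(L)$ be the field of rational functions on $\LL$, and let $S$ be the coordinate ring of $\cC$ over $\FF$. By the first property of general $L$, $S$ is finite over $\FF[\ell_1,\dots,\ell_r]$. The ramification divisor of $\ell:\mathrm{Gr}\to\mathbb P^{r-1}$ is cut out by a form $J\in S$. By the Hurwitz formula its degree is
\[
d_J=r-2(m+p)=(2m-1)(2p-1)>0 .
\]
By the second property, $J$ has no zero over the coordinate points.

The graded ring $S_\cI=S/(\ell_j:j\notin\cI)$ is Cohen--Macaulay. It is regular in codimension one, by the third property and $|\cI|\ge2$. So it is a normal domain, finite over $\FF[\ell_i:i\in\cI]$. At transversal points, the $\ell_j/\ell_i$ with $j\notin\cI$ are part of a coordinate system for any $i\in\cI$ with $\ell_i\neq0$. Hence $J$ also cuts out the ramification divisor of the restricted map.

Let $\Delta(L,y)$, $y=(y_i)_{i\in\cI}$, be the reduced equation of the image of this divisor. We take it to be a polynomial with no factor depending on $L$ alone. It is homogeneous in $y$, of degree $d_\Delta$, and contains every pure power $y_i^{d_\Delta}$. Along a component with ramification index $\iota$, $J$ vanishes to order $\iota-1$ and $\Delta(L,\ell)$ to order $\iota$. By normality, for large $l$,
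\begin{equation}\label{EqRam}
\Delta(L,\ell)=JZ,\qquad J^{l+1}\mid\Delta(L,\ell)^l\quad\text{in }S_\cI,
\end{equation}
where $Z$ is homogeneous of degree $d_\Delta-d_J$.

\noindent\emph{Step 4: Evaluation.}
A nonzero polynomial in $L^{(k)}$ converges to a nonzero entire function of order less than one. So $L\mapsto(L^{(k)})$ embeds $\FF$ in $\cS$. For some polynomial $a(L)\ne0$, each coordinate of $a(L)z$ satisfies a monic equation over $\CC[L,\ell]$. Hence $a(L^{(k)})z^{(k)}$ is moderate and tame. This gives a homomorphism $S\to\cB$ with $\ell_j\mapsto u_j$, which factors through $S_\cI$. We keep the names $J,Z$ for their images. Let $Q\in\cA$ be the image of $\Delta(L,\ell)$.

\noindent\emph{Step 5: $Q$ is squarefree and has no cancellation.}
For $t\in(\CC^*)^\cI$, let $tL$ be obtained by multiplying $L_i$ by $t_i$, $i\in\cI$. This multiplies $\ell_i$ by $t_i^{2p}$, and the construction of $\Delta$ is invariant under it. So, for some exponent $\theta$,
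\begin{equation}\label{EqSemi}
\Delta(tL,t^{2p}y)=t^\theta\Delta(L,y).
\end{equation}
Put $P(L)=\Delta(L,1,\dots,1)$. Then $\Delta(L,t^{2p})=t^\theta P(t^{-1}L)$. The left side is squarefree in $\CC[L,t^{\pm1}]$, because $t\mapsto t^{2p}$ is unramified. So $P$ is squarefree.

Let $X=(X_1,\dots,X_e)$ be indeterminates, and put $X^\gamma=(X^{\gamma_i})_{i\in\cI}$ with the $\gamma_i$ of \eqref{EqWeights}. The substitution $L\mapsto X^{-\gamma}L$ is an automorphism of $\CC[L,X^{\pm1}]$. Hence $\Delta(L,X^{2p\gamma})$ is squarefree over $\FF$, and over every extension field. By \eqref{EqSemi}, the coefficients of distinct monomials $y^\alpha$ in $\Delta$ have distinct multidegrees in $L$. So they cannot cancel in $\Delta(L,X^{2p\gamma})$.

Now let $\widehat L=U^{-1}L^{(k)}$. Its entries are algebraically independent over $\CC$ in $\cM$. Indeed, a polynomial relation is a sum of distinct monomials in $L^{(k)}$, each multiplied by a nonzero constant and a monomial in $U$. Dividing by the monomial in $U$ that is largest at $0$ contradicts Lemma~\ref{LemBorel}. So $L\mapsto\widehat L$ also embeds $\FF$ in $\cM$.

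Regard $Q$ as a Laurent polynomial $Q(X)$ over $\cS$. By \eqref{EqSemi},
\[
Q(V_1X_1,\dots,V_eX_e)=U^\theta\Delta(\widehat L,X^{2p\gamma}).
\]
Therefore $Q$ is squarefree, and every monomial of $\Delta$ contributes its exponent to $Q$.

\noindent\emph{Step 6: The contradiction.}
Since $\Delta$ contains all pure powers, the first part of Lemma~\ref{LemGcd} gives $\mu(Q)=d_\Delta\tau$. The element $Z$ satisfies a homogeneous monic equation over $\FF[\ell_i:i\in\cI]$, so $\mu(Z)\le(d_\Delta-d_J)\tau$. From $Q=JZ$ we get
\[
\mu(J)\ge d_J\tau>0 .
\]
But \eqref{EqRam} and the second part of Lemma~\ref{LemGcd} give $\mu(J)=0$.
\end{proof}

\begin{Cor}[\emph{Generic limit}]
Let $r(m,p)$ be the largest $r$ such that, for all positive orders, the generic $r$-tuple of quaternionic plants has a common stabilizer. Then
\[
2(m+p)\le r(m,p)\le4mp .
\]
In particular, $r(1,1)=4$.
\end{Cor}
\begin{proof}
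Combine Theorems~\ref{ThGeneric} and~\ref{ThUpper}.
\end{proof}

\begin{Rem}
The proof of Theorem~\ref{ThUpper} does not use the quaternionic structure of the controller. It also applies to real or complex plants with $\min(m,p)\ge2$. Replace $2m,2p$ by $m,p$, and $\sigma$ by ordinary conjugation; then $d_J=(m-1)(p-1)>0$. For large orders divisible by $p$, this gives an open set of $(mp+1)$-tuples without a common stabilizer.
\end{Rem}

\section{Conclusion}
One quaternionic controller can confine the poles of any three minimal strictly proper plants to any region, although real and complex controllers cannot always stabilize three. Four plants can fail, and for scalar plants of large order five fail on an open set. The extra freedom has two sources in the proofs: real closed-loop poles are avoided by a generic choice, and a nonzero quaternionic matrix has complex rank at least two.

The proofs give no bound on the controller order, and no explicit value for the plant order in Theorem~\ref{ThUpper}. These questions, and the value of $r(m,p)$ for multivariable plants, remain open.

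\end{document}
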